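# Adaptively Seeding a Social Network from a Ranking: Tight Bounds for Linear Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive seeding spends part of a budget on accessible users in order to reach their friends, and the rest on the most influential friends who arrive. For linear influence and independent arrivals with known probabilities, Horel and Singer obtain the ratio $1-1/e$ using the numerical influence of every friend. We determine what is possible in their model when the friends are only *ranked* by influence.

If every friend arrives with probability $p$, then as the budget grows the best ratio tends to $1/\sum_{d\ge1}\frac{1}{d(1+(d-1)p)}$. This equals $6/\pi^2$ for $p=1$ and vanishes as $p\to0$. A deterministic polynomial-time algorithm attains this limit, and no randomized algorithm exceeds it, even with unlimited time.

We then allow queries to individual influence values and find a transition at ratio $1/2$. Suppose there are $n\ge p^{-2}$ friends with arrival probabilities at least $p$, where $p$ is small enough for the target ratio. Every fixed ratio in $(0,1/2)$ takes $\Theta(\log(1/p))$ queries, and every fixed ratio in $(1/2,1)$ takes $\Theta(\log(1/p)\log n)$ queries. These query bounds are for randomized algorithms with unrestricted running time.

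## 1 Introduction

A marketing campaign can usually reach only a *core set* of users, whose friends tend to be more influential than they are. Adaptive seeding [15] exploits this in two stages. It first rewards some core users for inviting their friends, and then rewards the best friends who show up. Horel and Singer [8] study the *linear* case, where each friend has a weight and influence is the sum of the selected weights. They give scalable algorithms with approximation ratio $1-1/e$.

The weights are rarely known. The main experiments in [8] use degrees in their place, and click-through rates and retweet counts are suggested as alternatives. Such a proxy may order users correctly and still misjudge how much more influential one is than another.

**An ordinal approach.** In one-stage linear influence maximization this causes no harm, since the $k$ best-ranked users are optimal. With two stages, optimizing a correctly ordered proxy can lose everything. Let the budget be $k\ge3$ and let all friends arrive. One core user has a single friend with score $3/2$, and another has $k-1$ friends with score $1$. The optimum for these scores seeds only the second user. Its true value is zero if the top-ranked friend holds all the influence. We therefore look for a first stage that is good for *every* weight vector consistent with the ranking.

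**Warmup.** Assume that all friends arrive. The warmup algorithm of [8] takes the $k/2$ best friends and one core neighbor of each. It uses only the ranking and has ratio $1/2$.

To see informally how far this can be improved, suppose that core users of type $d$ have $d$ private friends, and that friends of smaller types are ranked higher. If friends of types at most $d$ have weight one and the others have weight zero, the optimum is about $kd/(d+1)$. Passing from $d-1$ to $d$ raises it by $k/(d(d+1))$. An algorithm with ratio $\rho$ must match a $\rho$ fraction of each increase, and it pays at least $1+1/d$ per friend. The total is $\rho k\sum_d 1/d^2$, which suggests $\rho\le6/\pi^2\approx0.608$. This is below $1-1/e\approx0.632$, and leads to our main question.

> *How much must one know about influence, beyond its ranking, to seed adaptively?*

**Main results.** Throughout, influence is linear, and arrivals are independent with known probabilities. We first find the exact ratio achievable from the ranking alone, in the limit of large budgets (Propositions 1 and 2).

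| Arrival probabilities | Optimal ratio as $k\to\infty$ |
|---|---|
| all equal to $1$ | $6/\pi^2$ |
| all equal to $p$ | $\Big(\sum_{d\ge1}\frac1{d(1+(d-1)p)}\Big)^{-1}$ |
| arbitrary in $[p,1]$, with $p\le1/2$ | $\big(1+\ln(1+1/p)\big)^{-1}$ |

The lower bounds hold for randomized algorithms with unlimited time, on instances with disjoint neighborhoods. The matching algorithm is deterministic, runs in polynomial time, and handles arbitrary overlaps.

We then let the algorithm query the weights of chosen friends. Suppose there are $n$ friends with arrival probabilities at least $p$.

- Every fixed ratio below $1/2$ is achievable with $O(\log(2/p))$ queries, whatever the size of the network and the budget. This algorithm comes from the minimax theorem, and we do not claim that it is efficient.
- Every fixed ratio below $1$ is achievable with $O(\log(2/p)\log n)$ queries. For ratios below $1-1/e$ this can be done in polynomial time.
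- For small $p$ and $n\ge p^{-2}$, the first bound is tight for every ratio in $(0,1/2)$ and the second for every ratio in $(1/2,1)$.

In this regime, then, the guarantee of [8] requires $\Omega(\log(1/p)\log n)$ queries even when the ranking is given for free. We do not settle the number of queries at ratio exactly $1/2$.

**Paper organization.** Section 2 sets up the model. Section 3 treats algorithms that see only the ranking, and Section 4 treats queries. Section 5 discusses earlier work. Full proofs are in the appendices.

## 2 Model

Let $X$ be the core set and let $\mathcal N(S)$ denote the set of neighbors of $S\subseteq X$. We identify $\mathcal N(X)$ with $[n]=\{1,\dots,n\}$.

**The adaptive seeding model.** Each neighbor $u$ has a weight $w_u\ge0$ and belongs to a random set $R$ independently with probability $p_u>0$. The budget is an integer $k\ge2$. The seeder picks $S\subseteq X$ with $|S|\le k$, observes $R\cap\mathcal N(S)$, and selects at most $k-|S|$ nodes from it. The objective is the expected weight of these nodes.

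**Rankings and queries.** An algorithm knows the graph, the probabilities and the budget. About the weights it knows only that $w_1\ge\dots\ge w_n\ge0$. Before choosing $S$ it may make adaptive *queries*, each of which reveals one weight. An algorithm that makes no queries is *ordinal*.

The optimal second stage needs only the ranking. It selects the set $T(S)$ of the $k-|S|$ best-ranked nodes in $R\cap\mathcal N(S)$, or all of them if there are fewer. We write
$$A_w(S)=\sum_u w_u\Pr[u\in T(S)],\qquad \mathrm{OPT}_w=\max_{|S|\le k}A_w(S).$$
An algorithm has *ratio* $\rho$ if $\mathbb E[A_w(S)]\ge\rho\,\mathrm{OPT}_w$ for every $w$ consistent with the ranking.

**Prefixes.** Let $A_j(S)=\mathbb E\min\big(k-|S|,\ |R\cap\mathcal N(S)\cap[j]|\big)$ be the value of $S$ when the first $j$ neighbors have weight one and the others have weight zero. With $w_{n+1}=0$,
$$A_w(S)=\sum_{j=1}^n(w_j-w_{j+1})A_j(S).\tag{1}$$
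Hence a set that is $\rho$-approximate for every prefix is $\rho$-approximate for every $w$. The *mass* that $S$ covers in prefix $j$ is
$$\mu_j(S)=\sum_{u\in\mathcal N(S)\cap[j]}p_u.$$
We pass from mass to value with a standard estimate (see [17] for a sharper form).

**Lemma 1.** *If $Z$ is a sum of independent Bernoulli variables with $\mathbb EZ=\mu$, and $t\ge1$, then*
$$\mathbb E\min(t,Z)\ge\Big(1-\frac1{2\sqrt t}\Big)\min(t,\mu).$$

## 3 Seeding from a Ranking

Fix a nonempty compact set $\Pi\subseteq(0,1]$ of allowed arrival probabilities, and let $p=\min\Pi$. Let $\Gamma$ be the set of finite nonempty sums of elements of $\Pi$, with repetition allowed. These are the possible masses of a nonempty neighborhood. The set $\Gamma$ is closed and unbounded, so we can define $\lceil y\rceil_\Gamma=\min\{\gamma\in\Gamma:\gamma\ge y\}$. Let
$$g(x)=\Big\lceil\frac{x}{1-x}\Big\rceil_\Gamma\quad(0\le x<1),\qquad D=D(\Pi)=1+\int_0^1\frac{dx}{g(x)}.$$
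The function $g$ is non-decreasing and at least $p$. We show that the optimal ordinal ratio tends to $1/D$.

**Evaluating the constant.** For $\Pi=\{p\}$ we have $g=dp$ on an interval of length $\frac{p}{(1+dp)(1+(d-1)p)}$, for each $d\ge1$. Integrating $1+1/g$ gives
$$D(\{p\})=\sum_{d\ge1}\frac1{d(1+(d-1)p)}\ \ge\ \int_1^\infty\frac{dy}{y(1+yp)}=\ln(1+1/p).$$
Enlarging $\Gamma$ can only increase $D$, so $D\ge\max(1,\ln(1/p))$ for every $\Pi$. For $\Pi=[p,1]$ with $p\le1/2$ we have $g(x)=\max(p,\frac{x}{1-x})$, and $D=1+\ln(1+1/p)$.

### 3.1 A Lower Bound

**Proposition 1.** *For every $\varepsilon>0$ and every sufficiently large $k$, there is an instance with budget $k$, probabilities in $\Pi$ and disjoint neighborhoods on which no randomized ordinal algorithm has ratio above $1/D+\varepsilon$.*

The instance generalizes the warmup, with one type of core user for each mass in a fine finite subset of $\Gamma$. The proof is in Appendix A.

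### 3.2 A Matching Algorithm

For each prefix $j$, let $B_j$ be the value of the linear program of [8] with the zero-one weights of that prefix:
$$B_j=\max\Big\{\sum_{u\le j}p_uq_u\ :\ \sum_{v\in X}\lambda_v+\sum_up_uq_u\le k,\quad q_u\le\sum_{v:\,u\in\mathcal N(v)}\lambda_v,\quad q_u,\lambda_v\in[0,1]\Big\}.$$
Taking $\lambda=\mathbf 1_S$ and $q_u=\Pr[u\in T(S)]/p_u$ shows that $A_j(S)\le B_j$ for every feasible $S$. Also $B_j<k$, because $\lambda=0$ forces $q=0$.

Suppose we reserve $t$ units of budget for the second stage. We then aim to cover mass $(t/k)B_j$ in every prefix $j$. Call $(t/k)B_j-\mu_j(S)$ the *deficit* of prefix $j$, and let $\Phi_t(S)$ be the largest deficit. The algorithm reduces this quantity greedily.

**Algorithm 1** (Ordinal seeding).

1. Compute $B_1,\dots,B_n$.
2. For $t=0,\dots,k$, start from $S_t=\emptyset$. While $\Phi_t(S_t)>0$, add to $S_t$ a user $v\notin S_t$ that minimizes $\Phi_t(S_t\cup\{v\})$.
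3. Return $S_t$ for the largest $t$ with $|S_t|+t\le k$.

The analysis rests on the fact that a large deficit certifies a user with a large uncovered neighborhood.

**Lemma 2.** *Let $1\le t\le k$. If prefix $j$ has deficit at least $z>0$ at $S$, then some $v\in X$ satisfies $\mu_j(S\cup\{v\})-\mu_j(S)\ge g(z/t)$.*

Mass added to one prefix is also added to all longer prefixes. Applying Lemma 2 to the shortest prefix with a large deficit therefore reduces all large deficits at once. Integrating this progress bounds the number of steps.

**Lemma 3.** *For $1\le t\le k$ we have $|S_t|\le(D-1)t+\ln(k/p)+2$.*

Thus the algorithm can reserve about $k/D$ for the second stage, which matches Proposition 1.

**Proposition 2.** *Algorithm 1 is deterministic, ordinal and runs in polynomial time. On instances with probabilities in $\Pi$, its ratio is at least*
$$\frac1D-\frac1{2\sqrt k}-\frac{4+\ln k}{k}.$$

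The algorithm does not need to know $\Pi$, and the error terms do not depend on $p$ or $n$. The three proofs are in Appendix A.

## 4 Seeding with Queries

In this section all arrival probabilities are at least $p$, $n\ge2$, and $\varepsilon\in(0,1/6)$. The proofs are in Appendix B.

### 4.1 From Weights to Thresholds

After rounding the weights to a few levels, the only unknowns are the ranks at which the levels end. We state the resulting problem abstractly.

A *threshold problem* consists of a finite set $\mathcal S$ of solutions, a set $\mathcal A\subseteq[n]^L$, and functions $F_s:\mathcal S\times[n]\to\mathbb R_{\ge0}$, $s\in[L]$, that are non-decreasing in their second argument. All of these are known. Let
$$F(S,a)=\sum_{s=1}^LF_s(S,a_s),\qquad V(a)=\max_{S\in\mathcal S}F(S,a).$$
A vector $a\in\mathcal A$ is hidden, and can be accessed through *comparisons* "is $a_s\le j$?". An algorithm has ratio $\beta$ if $\mathbb E F(S,a)\ge\beta V(a)$ for all $a\in\mathcal A$. The problem has *spread* $\kappa$ if all values $V(a)$ lie in $[V_0,\kappa V_0]$ for some $V_0>0$.

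**Lemma 4.** *With at most one query, one can either find an optimal first stage or construct a threshold problem with $L=O(\varepsilon^{-1}\log\frac1{\varepsilon p})$ and spread $\frac1{\varepsilon p}$. Each comparison costs at most one query, and ratio $\beta$ for the threshold problem gives ratio $(1-6\varepsilon)\beta$ for adaptive seeding.*

Locating every threshold by binary search, as in [1], gives the first upper bound.

**Proposition 3.** *With $O(\varepsilon^{-1}\log\frac1{\varepsilon p}\cdot\log n)$ queries one can achieve ratio $1-6\varepsilon$, or ratio $(1-6\varepsilon)(1-1/e)$ in polynomial time.*

### 4.2 Approaching One Half

To approach ratio $1/2$, there is no need to locate the thresholds.

**Lemma 5.** *Every threshold problem of spread $\kappa$ has a randomized algorithm with ratio $1/2-2\varepsilon$ that makes at most $\lceil4\varepsilon^{-7/2}(L+\ln\kappa)\rceil$ comparisons.*

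By the minimax theorem we may assume that $a$ is drawn from a known prior. Draw an independent copy $a'$ and output its optimal solution. At each level, $a'_s\le a_s$ holds with probability at least $1/2$, and in that case the solution keeps all the value it was meant to earn at that level.

This falls short of half the optimum when the value at level $s$ is correlated with the threshold $a'_s$. We show that any such correlation makes some comparison informative. A potential function then bounds the number of informative comparisons independently of $n$. Combining Lemmas 4 and 5 gives the following.

**Proposition 4.** *A randomized algorithm with unrestricted running time achieves ratio $1/2-5\varepsilon$ with $O(\varepsilon^{-9/2}\log\frac1{\varepsilon p})$ queries, for all $n$ and $k$.*

### 4.3 Lower Bounds

Both lower bounds use disjoint neighborhoods and probabilities all equal to $p$, and both hold for randomized algorithms with unlimited time. The free integer $K\ge1$ shows that they do not rely on a small budget.

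**Proposition 5.** *Fix $\rho\in(0,1)$. For all sufficiently small $p$ and every $K$, there is an instance with budget $2K$ and at most $K/p$ neighbors on which ratio $\rho$ requires $\Omega(\log(1/p))$ queries.*

To go beyond $1/2$, an algorithm must do well at two levels simultaneously. We make this difficult by giving each core user two groups of friends, which order the users in opposite ways. Every user has one valuable group. Only those at a hidden crossing point have two.

**Proposition 6.** *Fix $\rho\in(1/2,1)$. For all sufficiently small $p$, all sufficiently large integers $C$ and every $K$, there is an instance with budget $\Theta(K\log(1/p))$ and at most $KC/p$ neighbors on which ratio $\rho$ requires $\Omega(\log(1/p)\log C)$ queries.*

In both statements, the implied constants and the meanings of "small" and "large" depend only on $\rho$.

Let $Q_\rho(p,n)$ be the least worst-case number of queries with which a randomized algorithm has ratio $\rho$ on all instances with at most $n$ neighbors and probabilities at least $p$. Taking $K=1$ and $C=\lfloor\sqrt n\rfloor$ in Propositions 5 and 6, and using Propositions 3 and 4, we obtain the transition.

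**Proposition 7.** *For every fixed $\rho\in(0,1)\setminus\{1/2\}$ there is $p_0>0$ such that, for $p\le p_0$ and $n\ge p^{-2}$,*
$$Q_\rho(p,n)=\begin{cases}\Theta(\log(1/p))&\text{if }\rho<1/2,\\ \Theta(\log(1/p)\log n)&\text{if }\rho>1/2.\end{cases}$$

## 5 Related work

Seeman and Singer [15] introduced adaptive seeding. Badanidiyuru et al. [3] gave a $(1-1/e)^2$-approximation for monotone submodular influence. These papers, like the main algorithms of [8], have numerical access to the influence function. The only earlier ordinal guarantee we know for adaptive seeding is the ratio $1/2$ implicit in the warmup of [8], for certain arrivals. Eckles et al. [6] study one-stage seeding when the network itself must be queried.

The loss caused by using rankings in place of values is called *distortion* [13]. It has been studied for graph problems such as matching [2]. Amanatidis et al. [1] introduced the trade-off between distortion and value queries in voting, and Proposition 3 uses their binary search over geometric thresholds. Lemma 5 avoids that search for ratios below $1/2$, and Proposition 6 shows that its cost is unavoidable above $1/2$ when $p$ is small.

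The reduction (1) to prefixes is standard in simultaneous optimization [7]. Lemma 3 follows the tradition of harmonic analyses of greedy covering [9, 11, 16]. The proof of Lemma 5 builds on the information-theoretic analysis of Thompson sampling [14] and its use with the minimax theorem [5, 10]. In particular, square-root potentials of posterior martingales appear in Lattimore and Szepesvári [10]. Conditioning until correlations are small is also familiar from [4].

## Appendix A: Ranking Proofs

**Proof of Lemma 1.** The case $\mu=0$ is trivial. If $\mu>t$, lower the Bernoulli parameters until $\mu=t$. This can only decrease the left side, so we may assume $0<\mu\le t$.

Let $\delta=t-\mu$. Since $\operatorname{Var}Z\le\mu$, Cauchy–Schwarz gives
$$\mathbb E(Z-t)^+=\frac{\mathbb E|Z-t|-\delta}2\le\frac{\sqrt{\mu+\delta^2}-\delta}2=\frac{\mu}{2(\sqrt{\mu+\delta^2}+\delta)}\le\frac\mu{2\sqrt t}.$$
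The last step uses $\sqrt t-\sqrt\mu=\delta/(\sqrt t+\sqrt\mu)\le\delta$. Finally, $\min(t,Z)=Z-(Z-t)^+$. ∎

**Proof of Proposition 1.** For a finite set $G=\{\gamma_1<\dots<\gamma_L\}\subseteq\Gamma$, put $x_0=0$, $x_i=\gamma_i/(1+\gamma_i)$ and
$$D_G=x_L+\sum_{i=1}^L\frac{x_i-x_{i-1}}{\gamma_i}=x_L+\int_0^{x_L}\frac{dx}{\lceil x/(1-x)\rceil_G}.$$

We first check that $D_G$ can be made arbitrarily close to $D$. Take $G=\{\lceil i/r\rceil_\Gamma:1\le i\le r^2\}$. For $0<y\le r$,
$$\lceil y\rceil_\Gamma\le\lceil y\rceil_G\le\lceil y+1/r\rceil_\Gamma.$$
As $r\to\infty$ we have $x_L\to1$, and $\lceil y\rceil_G\to\lceil y\rceil_\Gamma$ outside the countably many discontinuities of the monotone function $\lceil\cdot\rceil_\Gamma$. The integrands are at most $1/p$, so $D_G\to D$ by dominated convergence.

Now fix $G$. For each $i\in[L]$, create $k$ core users of type $i$. Each has private friends whose probabilities lie in $\Pi$ and sum to $\gamma_i$. Rank the friends by increasing type. Let $w^{(i)}$ be one on the friends of types at most $i$, and zero elsewhere.

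Seeding $\lfloor k/(1+\gamma_i)\rfloor$ users of type $i$ covers mass at least $x_ik-\gamma_i$ and leaves budget at least $x_ik$. By Lemma 1, $\mathrm{OPT}_{w^{(i)}}\ge(1-o(1))x_ik$ as $k\to\infty$.

Consider an ordinal algorithm with ratio $\rho$. Its output has the same distribution for all the vectors $w^{(i)}$. Let $s_i$ be the expected number of type-$i$ users that it seeds, and put $t=k-\sum_is_i$ and $M_i=\sum_{h\le i}\gamma_hs_h$. Its expected value under $w^{(i)}$ is at most $\min(t,M_i)$. Hence, for some $\rho'=(1-o(1))\rho$,
$$t\ge\rho'x_Lk\qquad\text{and}\qquad M_i\ge\rho'x_ik\quad\text{for all }i.$$
Summing by parts, with the convention $1/\gamma_{L+1}=0$,
$$k=t+\sum_{i=1}^LM_i\Big(\frac1{\gamma_i}-\frac1{\gamma_{i+1}}\Big)\ge\rho'k\Big[x_L+\sum_{i=1}^Lx_i\Big(\frac1{\gamma_i}-\frac1{\gamma_{i+1}}\Big)\Big]=\rho'kD_G.$$
So $\rho\le(1+o(1))/D_G$, and the proposition follows by taking $D_G$ close to $D$. ∎

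**Proof of Lemma 2.** Let $x=z/t$. Multiplying the hypothesis by $k/t\ge1$ gives
$$k>B_j\ge B_j-\mu_j(S)\ge B_j-\tfrac kt\mu_j(S)\ge kx.$$
In particular $x<1$.

Let $\gamma=\max_v\big(\mu_j(S\cup\{v\})-\mu_j(S)\big)$, and let $(\lambda,q)$ attain $B_j$. Bound $q_u$ by $1$ for $u\in\mathcal N(S)$, and by $\sum_{v:u\in\mathcal N(v)}\lambda_v$ otherwise. This gives $B_j\le\mu_j(S)+\gamma\sum_v\lambda_v$. The budget constraint gives $\sum_v\lambda_v\le k-B_j\le k(1-x)$.

Therefore $kx\le\gamma k(1-x)$, that is, $\gamma\ge x/(1-x)>0$. A positive gain is a nonempty sum of arrival probabilities, so $\gamma\in\Gamma$. Thus $\gamma\ge g(x)$. ∎

**Proof of Lemma 3.** By Lemma 2, a user outside the current set exists whenever $\Phi_t>0$. Suppose a greedy step, taken from a set $S$, changes $\Phi_t$ from $z$ to $z'>0$. We claim that
$$z-z'\ge g(z'/t).\tag{2}$$

Since $z'\le z$, there is a smallest index $j$ whose deficit at $S$ is at least $z'$. Let $v$ be the user given by Lemma 2 for $j$ and $z'$. At $S\cup\{v\}$, every prefix shorter than $j$ has deficit below $z'$, and every other prefix has deficit at most $z-g(z'/t)$. The greedy rule guarantees $\Phi_t(S\cup\{v\})\ge z'$, so (2) follows. In particular, the loop terminates.

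Let $\sigma=|S_t|$. We may assume $\sigma\ge3$. List the positive values taken by $\Phi_t$ as $z_1<\dots<z_\sigma<t$, and put $h_i=g(z_i/t)$. By (2), $z_{i+1}-z_i\ge h_i$. Since $g$ is non-decreasing,
$$\int_{z_i}^{z_{i+1}}\frac{dz}{g(z/t)}\ge\frac{h_i}{h_{i+1}}\ge1-\ln\frac{h_{i+1}}{h_i}.$$
Summing over $i=1,\dots,\sigma-2$ gives
$$(D-1)t=\int_0^t\frac{dz}{g(z/t)}\ge\sigma-2-\ln\frac{h_{\sigma-1}}{h_1}.$$
The lemma follows from $h_1\ge p$ and $h_{\sigma-1}\le z_\sigma\le k$. ∎

**Proof of Proposition 2.** The algorithm solves $n$ linear programs and makes $k+1$ greedy runs of at most $|X|$ steps each. We may assume $k\le|X|+n$, since otherwise seeding all of $X$ is optimal. So the running time is polynomial.

By Lemma 3, every integer $t$ with $1\le t\le(k-2-\ln(k/p))/D$ satisfies $|S_t|+t\le k$. The value $t=0$ is also feasible. Since $D\ge\max(1,\ln(1/p))$, the returned value of $t$ satisfies
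$$\frac tk\ge\frac1D-\frac{2+\ln k+\ln(1/p)}{kD}-\frac1k\ge\frac1D-\frac{4+\ln k}k.$$

If $t=0$, the claimed ratio is negative and there is nothing to prove. Otherwise, $S_t$ leaves budget at least $t$, and $\min(t,\mu_j(S_t))\ge(t/k)B_j$ for every $j$. By Lemma 1,
$$A_j(S_t)\ge\Big(1-\frac1{2\sqrt t}\Big)\frac tkB_j\ge\Big(\frac tk-\frac1{2\sqrt k}\Big)B_j.$$
Since $B_j\ge A_j(S)$ for every feasible $S$, the result follows from (1). ∎

## Appendix B: Query Proofs

### B.1 Upper bounds

**Proof of Lemma 4.** Let $r=\lfloor\varepsilon k\rfloor$. Then $r\le k/4$ and $2(r+1)\le k$. Let $H$ be a set of at most $r$ core users that covers the first $\min(r,n)$ neighbors.

If $n\le r$, then $H$ is optimal, because every neighbor in $R$ is selected. Otherwise query $w_{r+1}$. If it is zero, $H$ is again optimal. In the remaining case, rescale so that $w_{r+1}=1$. Write $w=w^-+w^+$ with $w^-_u=\min(w_u,1)$. Both vectors are non-increasing, and $w^+$ is supported on $[r]$.

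*The threshold problem.* Let $L$ be the least integer with $(1-\varepsilon)^{L-1}\le\varepsilon^2p$. Put $\theta_s=(1-\varepsilon)^{s-1}$ for $s\in[L]$, and $\theta_{L+1}=0$. Let $\mathcal S$ be the set of feasible first stages, and define
$$\mathcal A=\{r+1,\dots,n\}^L,\qquad F_s(S,j)=(\theta_s-\theta_{s+1})A_j(S).$$
The hidden vector is $a_s=\max\{u:w_u\ge\theta_s\}$. Since $a_s\le j$ holds exactly when $w_{j+1}<\theta_s$, a comparison costs at most one query.

The coefficients $\theta_s-\theta_{s+1}$ sum to one, so $V\le k$ on $\mathcal A$. Seeding one core neighbor of each node in $[r+1]$ leaves enough budget to select all of $R\cap[r+1]$. Hence $V\ge p(r+1)\ge\varepsilon pk$ on $\mathcal A$, which gives the spread.

For the hidden vector $a$ we have $F(S,a)=A_{\hat w}(S)$, where $\hat w_u$ is $w^-_u$ rounded down to the set $\{\theta_1,\dots,\theta_{L+1}\}$. Note that
$$(1-\varepsilon)w^-_u-\varepsilon^2p\le\hat w_u\le w^-_u.$$
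The right inequality gives $\mathrm{OPT}_{w^-}\ge V(a)\ge\varepsilon pk$. The left one then gives
$$V(a)\ge(1-\varepsilon)\mathrm{OPT}_{w^-}-\varepsilon^2pk\ge(1-2\varepsilon)\mathrm{OPT}_{w^-}.\tag{3}$$

*Restoring the top neighbors.* Given a solution $S$, define $S'$ as follows.

- If $|S|\ge k/2$, delete $2r$ uniformly random members of $S$ and add $H$. The second-stage budget grows by at least $r$. Each node of $T(S)$ remains available with probability at least $1-2r/|S|\ge1-4\varepsilon$.
- If $|S|<k/2$, just add $H$. At least a $1-2\varepsilon$ fraction of the second-stage budget remains, so at least that fraction of the value can still be selected.

In both cases $\mathbb EA_{w^-}(S')\ge(1-4\varepsilon)A_{w^-}(S)\ge(1-4\varepsilon)F(S,a)$.

In both cases $S'$ also contains $H$ and leaves budget at least $r$. So all of $R\cap[r]$ is selected, and $A_{w^+}(S')=\mathrm{OPT}_{w^+}$. If $\mathbb EF(S,a)\ge\beta V(a)$, then by (3),
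$$\mathbb EA_w(S')\ge(1-6\varepsilon)\beta\,\mathrm{OPT}_{w^-}+\mathrm{OPT}_{w^+}\ge(1-6\varepsilon)\beta\,\mathrm{OPT}_w.\qquad∎$$

**Proof of Proposition 3.** Binary search finds $a$ with at most $L\lceil\log_2n\rceil$ comparisons. Exhaustive search then gives $\beta=1$ in Lemma 4.

For polynomial time we enumerate budget splits, as in [8]. For each $t$, the function
$$S\mapsto\sum_s(\theta_s-\theta_{s+1})\,\mathbb E\min\big(t,\ |R\cap\mathcal N(S)\cap[a_s]|\big)$$
is a non-negative combination of truncated coverage functions. It is therefore monotone, submodular and zero on the empty set. It can be evaluated exactly by convolving Bernoulli distributions.

For such functions, the greedy algorithm has ratio $1-1/e$ under a cardinality constraint [12]. We apply it with the constraint $|S|\le k-t$. On these sets the function is at most $F(S,a)$, with equality when $|S|=k-t$. Keeping the best result over all $t$ gives $\beta=1-1/e$. ∎

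**Proof of Lemma 5.** Let $\ell=\lceil4\varepsilon^{-7/2}(L+\ln\kappa)\rceil$. Consider the finite zero-sum game in which one player picks a comparison tree of depth at most $\ell$ with leaves labeled by solutions, and the other picks $a\in\mathcal A$. The payoff is $F(S,a)-(1/2-2\varepsilon)V(a)$. By the minimax theorem, it suffices to give, for each prior on $a$, a randomized strategy with non-negative expected payoff.

*The strategy.* Fix an optimal solution $S^a$ for every $a$, and let $Y_s(a)=F_s(S^a,a_s)$. Given the answers so far, let $m_s$ be the posterior mean of $Y_s$. Then $M=\sum_sm_s$ is the posterior mean of $V$, so $M\in[V_0,\kappa V_0]$.

Call level $s$ *heavy* if $m_s\ge\varepsilon M/L$. The heavy levels contribute at least $(1-\varepsilon)M$ to $M$. Call the comparison $a_s\le j$ *informative* if $s$ is heavy and, under the posterior,
$$\big|\operatorname{Cov}(Y_s,\mathbf 1\{a_s\le j\})\big|>\varepsilon m_s.$$
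The strategy makes informative comparisons until none remains or $\ell$ have been made. It then draws $a'$ from the posterior and outputs $S^{a'}$. Let $\tau$ be the number of comparisons made.

*Value when no informative comparison remains.* Condition on a final history with $\tau<\ell$. Then $a$ and $a'$ are independent and identically distributed. By monotonicity and non-negativity,
$$F_s(S^{a'},a_s)\ge Y_s(a')\,\mathbf 1\{a'_s\le a_s\}.$$
For heavy $s$ and every $j$, the stopping rule gives
$$\mathbb E\big[Y_s(a')\mathbf 1\{a'_s\le j\}\big]\ge m_s\big(\Pr[a'_s\le j]-\varepsilon\big).$$
Average over $j=a_s$ and use $\Pr[a'_s\le a_s]\ge1/2$. Summing over the heavy levels, the conditional expected value satisfies
$$\mathbb EF(S^{a'},a)\ge(1/2-\varepsilon)(1-\varepsilon)M.\tag{4}$$

*A potential.* Define
$$\Psi=\sum_{s=1}^L\sqrt{Lm_sM}+M\ln\frac{\kappa V_0}M.$$
By Cauchy–Schwarz, $0\le\Psi\le(L+\ln\kappa)M$. Posterior means are martingales, and each term of $\Psi$ is concave in $(m_s,M)$. So no term increases in expectation when a comparison is made.

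Consider an informative comparison at level $s$. Let $m'_s$ and $M'$ be the new means, and put $\xi=m'_s/m_s$ and $\eta=M'/M$. Then $\mathbb E\xi=\mathbb E\eta=1$, and
$$\mathbb E|\xi-1|=\frac{2\,|\operatorname{Cov}(Y_s,\mathbf 1\{a_s\le j\})|}{m_s}>2\varepsilon.$$
Since $\mathbb E(\sqrt\xi+1)^2\le4$, Cauchy–Schwarz gives $\mathbb E(\sqrt\xi-1)^2\ge\varepsilon^2$.

As $s$ is heavy, the expected decrease of the $s$-th term of $\Psi$ is
$$\sqrt{Lm_sM}\,\big(1-\mathbb E\sqrt{\xi\eta}\big)\ge\frac{\sqrt\varepsilon M}2\,\mathbb E(\sqrt\xi-\sqrt\eta)^2.$$
Using $\eta\ln\eta\ge2\eta-2\sqrt\eta$, the expected decrease of the last term is
$$M\,\mathbb E[\eta\ln\eta]\ge M\,\mathbb E(\sqrt\eta-1)^2.$$
Now $(\sqrt\xi-\sqrt\eta)^2+(\sqrt\eta-1)^2\ge\frac12(\sqrt\xi-1)^2$. So $\Psi$ decreases in expectation by at least $\varepsilon^{5/2}M/4$.

*Conclusion.* Let $M_i$ be the value of $M$ after $\min(i,\tau)$ comparisons. The event $\tau>i$ is determined by the answers received up to that point. Telescoping the decreases of $\Psi$ gives
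$$\mathbb E[V(a)\,\tau]=\sum_{i=0}^{\ell-1}\mathbb E\big[M_i\mathbf 1\{\tau>i\}\big]\le4\varepsilon^{-5/2}(L+\ln\kappa)\,\mathbb EV(a)\le\varepsilon\ell\,\mathbb EV(a).$$
Hence $\mathbb E[V(a)\mathbf 1\{\tau=\ell\}]\le\varepsilon\,\mathbb EV(a)$. Together with (4), this gives
$$\mathbb EF(S^{a'},a)\ge(1/2-\varepsilon)(1-\varepsilon)^2\,\mathbb EV(a)\ge(1/2-2\varepsilon)\,\mathbb EV(a).\qquad∎$$

**Proof of Proposition 4.** Apply Lemma 5 to the problem of Lemma 4. We have $L+\ln\kappa=O(\varepsilon^{-1}\log\frac1{\varepsilon p})$ and $(1-6\varepsilon)(1/2-2\varepsilon)\ge1/2-5\varepsilon$. ∎

### B.2 Lower bounds

In both constructions, neighborhoods are disjoint and all probabilities equal $p$. The *worth* of a core user is the total weight of its friends. Let $W(S)$ be the total worth of $S$. Clearly $A_w(S)\le pW(S)$.

Conversely, suppose that $S$ leaves budget $K$ and covers mass at most $K/b$. An arriving friend is selected unless at least $K$ other friends arrive. By Markov's inequality this has probability at most $1/b$, so
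$$A_w(S)\ge(1-1/b)\,pW(S).\tag{5}$$

We draw $w$ at random and use (5) to obtain a lower bound on $\mathrm{OPT}_w$ that holds for every draw. If a randomized algorithm has ratio $\rho$, then some setting of its random bits earns $\rho$ times this bound on average over $w$. It therefore suffices to consider deterministic algorithms that make at most $\ell$ queries.

**Proof of Proposition 5.** Let $b=1+\lceil4/\rho\rceil$, $L=\lfloor\log_b(1/p)\rfloor$ and $k=2K$. For each $i\in[L]$, create $K$ users of type $i$, each with $b^{i-1}$ friends. There are at most $Kb^L\le K/p$ neighbors, which we rank by increasing type.

In the base weight vector, friends of type $i$ have weight $b^{1-i}$, so every user has worth $1$. Choose $i^*\in[L]$ uniformly and multiply the weights of type $i^*$ by $b$. The result is still consistent with the ranking. Applying (5) to the users of type $i^*$ gives $\mathrm{OPT}_w\ge(b-1)Kp$.

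Let $h$ be the number of type-$i^*$ users in the algorithm's output. On the base vector, the algorithm queries at most $\ell$ types and returns some set $S_0$. It also returns $S_0$ whenever $i^*$ is not one of these types. Hence
$$\mathbb Eh\le\frac{\ell K+|S_0|}L\le\frac{(\ell+2)K}L.$$
The algorithm's value is at most $p\big(2K+(b-1)h\big)$. So $\rho\le\frac2{b-1}+\frac{\ell+2}L$, which gives $\ell\ge\rho L/2-2$. ∎

**Proof of Proposition 6.** Write $\rho=1/2+\delta$ and let $b=\lceil5/\delta\rceil$. Let $L$ be the largest integer with $b^{2L+1}\le1/p$. For small $p$ we have $L\ge b$ and $L=\Theta(\log(1/p))$. Put $d_i=b^{2i-2}$ and $k=K(L+1)$.

*The instance.* For each row $i\in[L]$ and column $c\in[C]$, create $K$ core users. Each has $d_i$ *upper* friends and $bd_i$ *lower* friends. There are at most $KCb^{2L}\le KC/p$ neighbors.

Rank the friends by increasing row. Within a row, list first the upper friends by increasing column, and then the lower friends by decreasing column.

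Choose $c_1,\dots,c_L\in[C]$ independently and uniformly. The weights in row $i$ and column $c$ are as follows.

| | $c<c_i$ | $c=c_i$ | $c>c_i$ |
|---|---|---|---|
| each upper friend | $1/d_i$ | $1/d_i$ | $1/(bd_i)$ |
| each lower friend | $1/(b^2d_i)$ | $1/(bd_i)$ | $1/(bd_i)$ |
| worth of the user | $1+1/b$ | $2$ | $1+1/b$ |

These weights are non-increasing along the ranking, because $d_{i+1}=b^2d_i$. The $KL$ users of worth $2$ cover mass at most $Kpb^{2L}\le K/b$ and leave budget $K$. By (5),
$$\mathrm{OPT}_w\ge2(1-1/b)KLp.$$

*A good algorithm seeds many users of worth 2.* Let $z_{i,c}(S)\in[0,1]$ be the fraction of the users in row $i$ and column $c$ that belong to $S$. Let $h(S)=\sum_iz_{i,c_i}(S)$. Since $L\ge b$,
$$A_w(S)\le Kp\big[(L+1)(1+1/b)+h(S)\big]\le Kp\big[(1+3/b)L+h(S)\big].$$
So the output $S^{\rm out}$ of the algorithm must satisfy
$$\frac{\mathbb Eh(S^{\rm out})}L\ge(1+2\delta)(1-1/b)-1-3/b\ge2\delta-5/b\ge\delta.\tag{6}$$

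*This takes many queries.* Fix a feasible set $S$, so that $\sum_{i,c}z_{i,c}(S)\le L+1$. The $c_i$ are independent, and $C^z\le1+Cz$ for $z\in[0,1]$. Hence
$$\mathbb E\,C^{h(S)}\le\prod_{i=1}^L\Big(1+\sum_cz_{i,c}(S)\Big)\le e^{L+1}.$$

Each neighbor has at most two possible weights, so the algorithm has at most $2^\ell$ possible outputs. Bound $C^{h(S^{\rm out})}$ by the sum of $C^{h(S)}$ over these outputs. Jensen's inequality and (6) then give
$$C^{\delta L}\le\mathbb E\,C^{h(S^{\rm out})}\le2^\ell e^{L+1}.$$
Thus $\ell\ln2\ge\delta L\ln C-L-1$. For $\ln C\ge4/\delta$, the right side is at least $\frac\delta2L\ln C$, so $\ell=\Omega(\log(1/p)\log C)$. ∎
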